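\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\leg}{\mathcal{L}}
\newcommand{\mal}{\mathcal{M}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\W}{\overline{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tf}{T_{\mathrm f}}
\newcommand{\Li}{\mathrm{Li}_2}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\mean}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Confidence Schedules Obey Sharp Deviation and Speed Laws in Trust-Based Resilient Consensus}
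\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robots that screen their neighbors with noisy trust observations make early mistakes, which bias the value they agree on. Ballotta, V\'ek\'assy, Gil, and Yemini damp this bias with a common confidence parameter $\lambda_t$ and bound the final deviation when $\lambda_t=c\e^{-\gamma t}$. Their bound grows quadratically with the number of malicious links and does not vanish as $\gamma\to0$. We analyze the same protocol for every vanishing schedule, assuming bounded messages, a strongly connected legitimate network, and independent trust observations that are informative but can mislead. We prove a tail bound that decays exponentially with the number of legitimate links if these are bidirectional, malicious neighbors are at most proportional to legitimate ones, and the schedule meets a condition independent of network size. A lower bound shows that its trust exponent $I$ is exact on every fixed network. For $\lambda_t=c\e^{-\gamma t}$, the worst-case probability of exceeding a small fixed deviation is $\exp(-(I+o(1))\gamma^{-1}\ln\gamma^{-1})$. We also determine the best speed of the protocol. On a fixed network, the least time to settle within $\epsilon$ of the nominal value with probability $1-\delta$ is $\ln(1/\delta)/I+\ln(1/\epsilon)/\ln(1/\sigma_+)$ up to doubly logarithmic terms, where $\sigma_+$ is the largest nominal eigenvalue in $(0,1)$. Adapting the common schedule to the trust observations cannot improve this time, and a schedule with zero final deviation attains it.
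\end{abstract}

\section{Introduction}

Teams of robots use distributed averaging to agree on a speed, a heading, or an estimate. One attacker that keeps injecting a false value can steer such an agreement. As a defense, a robot can extract from each received signal a noisy indication of whether the sender is legitimate, and ignore the senders with a poor record. Records take time to become reliable, so the first rounds of averaging use wrong weights.

Ballotta, V\'ek\'assy, Gil, and Yemini~\cite{source} limit the damage by pulling each robot toward its initial state with a vanishing weight $\lambda_t$. Their main theorem bounds the final deviation from the nominal consensus for exponentially decaying $\lambda_t$, and they describe a tradeoff between this deviation and speed. We ask how large the deviation really is, and how fast the protocol can be under the best choice of $\lambda_t$.

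\subsection{Related work}

Filters that only inspect the received values need redundant connectivity~\cite{leblanc}. Yemini \emph{et al.}~\cite{yemini22} remove this need with stochastic trust observations, and bound the deviation when averaging starts after an observation window. Akg\"un \emph{et al.}~\cite{akgun25} extend that analysis to dynamic attacks. The confidence parameter comes from the Friedkin--Johnsen (FJ) model~\cite{fj}. It was combined with trust in~\cite{acc}, whose bounds are improved in~\cite{source}, the work closest to ours. These papers give upper bounds that depend on the number of robots or links. We know of no earlier matching lower bound, and of no bound that improves as the team grows.

Exact recovery of the nominal value is known in several settings. Paper~\cite{yemini25} obtains it by gradient descent with diminishing stepsizes and doubly stochastic weights, and~\cite{fjdgd} identifies the FJ model with distributed gradient descent. Hadjicostis and Dom\'inguez-Garc\'ia~\cite{hadj} cancel past malicious contributions with running sums. Day{\i} \emph{et al.}~\cite{rp3} use gradient tracking to reach the exact average at a geometric rate in expectation. The last two methods keep auxiliary variables, and our lower bounds do not apply to them. We do not claim exact recovery itself as new.

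Without attacks or misclassifications, paper~\cite{lcss} expands the FJ state in powers of the weight matrix and studies its convergence rate. Our Lemma~\ref{lem:mix} extends that expansion, in the spirit of probabilistic interpretations of the FJ model such as~\cite{parasnis}. Acceleration of consensus by polynomial filters is well established~\cite{filter}. The filter we use rests on the classical fact, which goes back to Poincar\'e, that a real polynomial without positive roots divides one with nonnegative coefficients; see~\cite{motzkin,kepka}.

\subsection{Contribution}

We keep the protocol and the model of~\cite{source} (Assumptions~\ref{ass:prim}--\ref{ass:info}). The lower bounds also require that trust observations can mislead (Assumption~\ref{ass:mislead}).

First, Theorem~\ref{thm:upper} replaces~\cite[Theorem~1]{source} with a concentration inequality valid for every vanishing schedule. Suppose that legitimate links are bidirectional and malicious neighbors are at most proportional to legitimate ones. Then one schedule, chosen independently of the team size, makes the probability of a given deviation exponentially small in the number of legitimate links. The bound in~\cite{source} instead grows with the square of the number of malicious links.

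Second, Theorem~\ref{thm:lower} gives a converse on every fixed network, uniformly over vanishing schedules. It matches Theorem~\ref{thm:upper} up to a constant factor in the deviation and a polynomial factor in front of the exponentially small probability. For the schedule of~\cite{source}, this yields the exact leading exponents of the worst-case mean deviation and of its tail as $\gamma\to0$.

Third, Theorem~\ref{thm:speed} finds the optimal settling time on a fixed network up to doubly logarithmic terms. The optimum ranges over all schedules shared by the robots, even those that depend on future trust observations. It is governed by the largest nominal eigenvalue in $(0,1)$, whereas observation windows are governed by the second largest eigenvalue modulus. Exponential schedules with fixed $c$ are at least quadratically slower when the relative tolerance equals the failure probability.

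\subsubsection*{Organization}
Sections~\ref{sec:setup} and~\ref{sec:protocol} recall the model and the protocol. Section~\ref{sec:analysis} treats convergence, deviation, and speed. Section~\ref{sec:examples} works out three examples, Section~\ref{sec:limits} lists limitations, and Section~\ref{sec:concl} concludes. Longer proofs are in the appendices.

\section{System Setup and Objective}\label{sec:setup}

\begin{table}[h]
\caption{Main symbols.}
\centering
\begin{tabular}{ll}
\toprule
$\W$, $v$, $x^*$ & Nominal weight matrix, Perron vector, nominal consensus\\
$D$, $D_\leg$, $D_\mal$ & Number of all, legitimate, malicious links\\
$I$, $\tf$ & Trust exponent, final misclassification time\\
$\pi_{s,T}$, $\pi_s$ & Products of $1-\lambda_t$ over $s\le t<T$ and over $t\ge s$\\
$\omega_e$, $\omega$, $\Omega$ & Influence of link $e$, largest influence, total influence\\
$\Delta$ & Final deviation from $x^*$\\
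\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Multi-robot system}
There are $N$ robots on a fixed directed graph, and $\Ni$ is the set of in-neighbors of robot $i$, excluding $i$. A set $\leg$ of $L\ge2$ robots is legitimate, and the remaining set $\mal$ is malicious. The vector $x_t\in\mathbb{R}^L$ collects the legitimate states. A \emph{link} is a pair $e=(i,j)$ with $i\in\leg$ and $j\in\Ni$. It is legitimate or malicious according to its sender $j$. There are $D=D_\leg+D_\mal$ links, and we put $d_i\doteq|\Ni\cap\leg|$. The symbol $\norm{\cdot}$ denotes the maximum norm and its induced matrix norm.

\subsubsection*{Attack model}
Malicious messages may differ across receivers and may depend on all trust observations. An \emph{input} consists of a deterministic initial state $x_0$ and a rule for choosing these messages.

\begin{ass}[State bound]\label{ass:prim}
All initial states and malicious messages lie in $[-\eta,\eta]$.
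\end{ass}

Suprema of probabilities and expectations range over all such inputs.

\subsubsection*{Consensus task}
Row $i$ of the nominal matrix $\W\in\mathbb{R}^{L\times L}$ is the uniform distribution on $(\Ni\cap\leg)\cup\{i\}$.

\begin{ass}[Primitive matrix]\label{ass:conn}
The legitimate subgraph is strongly connected. Equivalently, $\W$ is primitive.
\end{ass}

Thus $\W^t\to\one v^\top$ for a positive stochastic vector $v$. The goal is to agree on $x^*\doteq v^\top x_0$. With $Q\doteq\Id-\one v^\top$, we have $\sum_{k\ge0}\norm{\W^kQ}<\infty$.

\section{Resilient Consensus Protocol}\label{sec:protocol}

In the protocol of~\cite{source}, each robot $i\in\leg$ runs
\begin{equation}\label{eq:res}\tag{RES}
x_{t+1}^i=\lambda_tx_0^i+(1-\lambda_t)\sum_{j\in\Ni\cup\{i\}}w_{ij}(t)x_t^j,\qquad t\ge0.
\end{equation}

\subsection{Trust and the Communication Weights}

Each link $e$ produces observations $\alpha_e(t)\in[0,1]$, which the attackers cannot alter. They are independent across links and times, and their law may depend on the link but not on time. Robot $i$ trusts $j$ at time $t$ if $\sum_{k=0}^t(\alpha_{ij}(k)-\frac12)\ge0$. The weights $w_{ij}(t)$ are uniform on $i$ and its trusted neighbors. In particular, all states stay in $[-\eta,\eta]$.

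Put $\xi_e(t)\doteq\alpha_e(t)-\frac12$ for a malicious link and $\xi_e(t)\doteq\frac12-\alpha_e(t)$ for a legitimate one, and let $S_e(t)\doteq\sum_{k=0}^t\xi_e(k)$. A malicious link is misclassified at time $t$ when $S_e(t)\ge0$, and a legitimate one when $S_e(t)>0$.

\begin{ass}[Informative observations]\label{ass:info}
Every link satisfies $\mean{\xi_e}<0$.
\end{ass}

\begin{definition}[Trust exponent]
Let $I_e\doteq-\ln\inf_{\theta\ge0}\mean{\e^{\theta\xi_e}}$ and $I\doteq\min_eI_e$.
\end{definition}

Hoeffding's lemma gives $I_e\ge2\mean{\xi_e}^2>0$, which is the exponent used in~\cite{source,yemini22}. If $I=\infty$, almost surely no link is ever misclassified, so we take $I<\infty$. Let $\tf\ge0$ be the first time from which no link is misclassified.

\begin{lemma}[Late misclassifications]\label{lem:late}
Under Assumption~\ref{ass:info}, a given link is misclassified at some time $t\ge s$ with probability at most $\e^{-I(s+1)}$. Hence $\pr{\tf>s}\le D\e^{-I(s+1)}$, and $\tf<\infty$ almost surely.
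\end{lemma}
\begin{proof}
Ville's inequality states that a nonnegative supermartingale ever reaches $[1,\infty)$ with probability at most its initial mean. If $\theta\ge0$ and $\mean{\e^{\theta\xi_e}}\le1$, it applies to $(\e^{\theta S_e(t)})_{t\ge s}$ and gives the bound $\mean{\e^{\theta\xi_e}}^{s+1}$. Take the infimum over $\theta$, and then a union bound over links.
\end{proof}

The next assumption is needed only for lower bounds.

\begin{ass}[Observations can mislead]\label{ass:mislead}
Some link $e$ with $I_e=I$ satisfies $\pr{\xi_e>0}>0$. We fix one and call it \emph{critical}.
\end{ass}

This is automatic if no $\alpha_e$ has an atom at $\frac12$, because $\xi_e<0$ almost surely would give $I_e=\infty$.

\subsection{The Confidence Schedule}

A \emph{schedule} is a sequence $\lambda_t\in[0,1]$ shared by the legitimate robots. It is deterministic unless we call it adaptive, and it is \emph{vanishing} if $\lambda_t\to0$. The \emph{window} of length $s$, used in~\cite{yemini22}, has $\lambda_t=1$ for $t<s$ and $\lambda_t=0$ afterwards. The \emph{exponential schedule} of~\cite{source} is $\lambda_t=c\e^{-\gamma t}$ with $c\in(0,1)$ and $\gamma>0$. For $0\le s\le T$, define
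\begin{equation}
\pi_{s,T}\doteq\prod_{t=s}^{T-1}(1-\lambda_t),\qquad \pi_s\doteq\lim_{T\to\infty}\pi_{s,T},\qquad \nu_{s,T}\doteq\pi_{s,T}-\pi_{s-1,T},
\end{equation}
with $\pi_{-1,T}=\pi_{-1}=0$. Both products are nondecreasing in $s$, and $(\nu_{s,T})_{s=0}^T$ is a probability vector.

\section{Analysis}\label{sec:analysis}

Fix a run of the protocol, including the malicious messages sent in it. Then~\eqref{eq:res} reads $x_{t+1}=\lambda_tx_0+(1-\lambda_t)F_t(x_t)$, where $F_t$ is an affine map of $[-\eta,\eta]^L$ into itself. If no link is misclassified at time $t$, then $F_t(y)=\W y$. Let $y_{r,r}\doteq x_0$ and $y_{r,t+1}\doteq F_t(y_{r,t})$ for $t\ge r$. This is plain trust-based averaging started at time $r$.

\begin{lemma}[Every schedule is a mixture of windows]\label{lem:mix}
For all $T\ge0$, it holds $x_T=\sum_{r=0}^T\nu_{r,T}\,y_{r,T}$.
\end{lemma}
\begin{proof}
Use induction on $T$. The map $F_T$ preserves convex combinations, $\nu_{r,T+1}=(1-\lambda_T)\nu_{r,T}$ for $r\le T$, and $\nu_{T+1,T+1}=\lambda_T$.
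\end{proof}

\subsection{Convergence to Consensus}

Convergence is known from~\cite[Proposition~1]{source}. We need a formula for the limit. Put
\[
a_t\doteq v^\top x_t-x^*,\qquad q_t\doteq v^\top\big(F_t(x_t)-\W x_t\big).
\]

\begin{prop}[Final value]\label{prop:limit}
Under Assumptions~\ref{ass:prim}--\ref{ass:info} and a vanishing schedule, almost surely $x_t\to x_{\mathrm{ss}}\one$, where
\begin{equation}\label{eq:limit}
x_{\mathrm{ss}}-x^*=\pi_sa_s+\sum_{t\ge s}\pi_tq_t\qquad\text{for every }s\ge0.
\end{equation}
\end{prop}
\begin{proof}
Since $v^\top\W=v^\top$,
\begin{equation}\label{eq:rec}
a_{t+1}=(1-\lambda_t)\big(v^\top F_t(x_t)-x^*\big)=(1-\lambda_t)(a_t+q_t).
\end{equation}
As $q_t=0$ for $t\ge\tf$, the sequence $a_t$ converges to the right side of~\eqref{eq:limit}. For $t\ge\tf$ we also have $Qx_{t+1}=\W Qx_t+\lambda_tQ(x_0-\W x_t)$. The last term vanishes and $\norm{\W^kQ}$ is summable, so $Qx_t\to0$.
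\end{proof}

The final deviation is $\Delta\doteq|x_{\mathrm{ss}}-x^*|$.

\subsection{Steady-State Deviation From Nominal Consensus}

\subsubsection{Upper bound}
Define the influence of a link $e=(i,j)$, the largest influence, and the total influence by
\begin{equation}
\omega_e\doteq\frac{v_i}{d_i+1},\qquad \omega\doteq\max_e\omega_e,\qquad
\Omega\doteq\sum_e\omega_e\le1+\max_{i\in\leg}\frac{|\Ni\cap\mal|}{d_i+1}.
\end{equation}
Thus $\Omega$ is controlled by a local ratio and does not grow with the team.

\begin{thm}[Deviation under any vanishing schedule]\label{thm:upper}
Let Assumptions~\ref{ass:prim}--\ref{ass:info} hold. For every vanishing schedule, input, integer $s\ge0$, $u>0$, and $\vartheta\in(0,1)$,
\begin{align}
\mean{\Delta}&\le2\eta\,\Omega\sum_{t\ge0}\pi_t\e^{-I(t+1)},\label{eq:mean}\\
\pr{\Delta>2\eta\pi_{s-1}}&\le D\e^{-I(s+1)},\label{eq:tail}\\
\pr{\Delta>2\eta(\pi_{s-1}+u)}&\le
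\frac{\exp\left(\frac{\vartheta}{1-\vartheta}\frac{\Omega}{\omega}\e^{-Is}\right)-1}{\exp\left(\vartheta Iu/\omega\right)-1}.\label{eq:conc}
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{cor}[Concentration in large teams]\label{cor:large}
In the setting of Theorem~\ref{thm:upper}, suppose that $\pi_{s-1}\le u$ for some $s\ge I^{-1}\ln(4\Omega/(Iu))$. Then
\[
\pr{\Delta>4\eta u}\le\exp\left(-\frac{Iu}{4\omega}\right).
\]
If the legitimate links are bidirectional, then $1/\omega=L+D_\leg$.
\end{cor}
\begin{proof}
Take $\vartheta=\frac12$ in~\eqref{eq:conc}, and use $\Omega\e^{-Is}\le Iu/4$ and $(\e^a-1)/(\e^b-1)\le\e^{a-b}$ for $0<a\le b$. With bidirectional links, $v_i=(d_i+1)/(L+D_\leg)$.
\end{proof}

The condition on the schedule involves only $u$, $I$, and $\Omega$. A large team therefore need not wait until all of its links are correctly classified.

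\begin{rem}[Comparison with the earlier bound]\label{rem:compare}
For the exponential schedule, \cite[Theorem~1]{source} states $\pr{\Delta>\epsilon}\le\frac{\eta}{\epsilon}(u^\leg+u^\mal)$. Here $u^\leg\le2$ and, with $E_\mal$ the common mean of $\xi_e$ on malicious links,
\begin{equation}\label{eq:old}
u^\mal=\frac{D_\mal^2}{2}\sum_{0\le t<k}(1-\lambda_t)(1-\lambda_{t+1})\e^{-2E_\mal^2(k+t+1)}
\ge\frac{D_\mal^2(1-c)^2}{4(\e^{2E_\mal^2}-1)^2}
\end{equation}
for all $\gamma$. The term $u^\mal$ can in fact be deleted for all parameter values. Let $d_{\mathrm M}$ be the largest in-degree and $r<\tf$. The $i$th entries of $y_{r,\tf}$ and $\W^{\tf-r}x_0$ are averages of numbers in $[-\eta,\eta]$, and both give weight at least $(d_{\mathrm M}+1)^{r-\tf}$ to $x_0^i$. Hence Lemma~\ref{lem:mix} gives
\[
\Delta\le2\eta\sum_{r<\tf}(\pi_r-\pi_{r-1})\big(1-(d_{\mathrm M}+1)^{r-\tf}\big).
\]
The right side is at most $2\eta$, and it is the quantity whose mean is estimated in the proof of~\cite[Proposition~2]{source}. Thus $\mean{\Delta}\le\eta u^\leg$.
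\end{rem}

\subsubsection{Lower bound}
For $\tau\ge0$, let $A_\tau$ be the event that the critical link is misclassified exactly at times $0,\dots,\tau$ and no other link is ever misclassified. Let $B_s\doteq\bigcup_{\tau\ge s}A_\tau$. Below, $\kappa_0$, $\kappa_1$, and $\kappa$ are constants in $(0,1]$ that depend only on the network and the trust laws.

\begin{lemma}[Long initial misclassification]\label{lem:long}
Under Assumptions~\ref{ass:info} and~\ref{ass:mislead}, it holds $\pr{\tf=0}>0$ and $\pr{B_s}\ge\kappa_0(s+1)^{-3/2}\e^{-Is}$ for all $s\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

We must exclude that a schedule makes the errors of different windows cancel. We use $L+1$ \emph{test inputs}. For $k\le L$, the $k$th has $x_0=\eta\chi_k$, where $\chi_k$ is the $k$th basis vector, and zero malicious messages. The last has $x_0=-\eta\one$ and all malicious messages equal to $\eta$.

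\begin{prop}[Errors do not cancel]\label{prop:trace}
Let Assumptions~\ref{ass:prim}--\ref{ass:mislead} hold. Fix a realization in $A_\tau$, any numbers $\lambda_t\in[0,1]$, and $T\ge1$. Put $t_1\doteq\min\{\tau+1,T\}$. Then some test input gives
\begin{equation}\label{eq:trace}
|a_T|\ge\kappa_1\eta\,\pi_{t_1-1,T}.
\end{equation}
If the critical link is malicious, there are numbers $\varrho_n\to0$, depending only on the network, such that the last test input gives
\begin{equation}\label{eq:tracemal}
a_T\ge2\eta(1-\varrho_n)\pi_{t_1-n,T},\qquad 1\le n\le t_1.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\begin{thm}[Converse on every network]\label{thm:lower}
Under Assumptions~\ref{ass:prim}--\ref{ass:mislead}, every vanishing schedule satisfies
\begin{equation}\label{eq:lower}
\sup\pr{\Delta\ge\kappa\eta\pi_s}\ge\kappa(s+1)^{-3/2}\e^{-Is}\qquad\text{for all }s\ge0.
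\end{equation}
\end{thm}
\begin{proof}
Let $T\to\infty$ in~\eqref{eq:trace}. On $B_s$, the largest deviation among the test inputs is at least $\kappa_1\eta\pi_s$. One of them therefore reaches this value with probability at least $\pr{B_s}/(L+1)$. Apply Lemma~\ref{lem:long} and set $\kappa\doteq\min\{\kappa_1,\kappa_0/(L+1)\}$.
\end{proof}

Bounds~\eqref{eq:tail} and~\eqref{eq:lower} give one rule for all vanishing schedules: at probability level $\e^{-Is+O(\ln s)}$, the worst-case deviation has order $\eta\pi_s$.

\begin{cor}[Exact recovery and its price]\label{cor:exact}
Under Assumptions~\ref{ass:prim}--\ref{ass:mislead}, a vanishing schedule gives $\Delta=0$ almost surely for every input if and only if $\sum_t\lambda_t=\infty$. In that case $\sum_t\norm{x_t-x^*\one}=\infty$ almost surely, unless $x_0=x^*\one$.
\end{cor}
\begin{proof}
The series diverges if and only if $\pi_s=0$ for all $s$, so the equivalence follows from~\eqref{eq:mean} and~\eqref{eq:lower}. For $t\ge\tf$, protocol~\eqref{eq:res} gives
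\begin{equation}\label{eq:lam}
\lambda_t\norm{x_0-x^*\one}\le\norm{x_{t+1}-x^*\one}+\norm{x_t-x^*\one},
\end{equation}
and summing proves the last claim.
\end{proof}

\subsubsection{Exponential schedules}
With $\Li(z)\doteq\sum_{k\ge1}z^k/k^2$, define
\[
c_*\doteq\min\{c,1-\e^{-I}\},\qquad \Phi\doteq\Li(c_*)+I\ln(c/c_*).
\]

\begin{cor}[Exact exponents]\label{cor:exp}
Let Assumptions~\ref{ass:prim}--\ref{ass:info} hold and $\lambda_t=c\e^{-\gamma t}$. For every input, $\gamma>0$, and $\epsilon\in(0,2\eta)$,
\begin{equation}\label{eq:expupper}
\mean{\Delta}\le\frac{2\eta\Omega}{I}\Big(1+\frac{\Phi}{\gamma}\Big)\e^{-\Phi/\gamma},\qquad
\pr{\Delta>\epsilon}\le D\left(\frac{\gamma\ln(2\eta/\epsilon)}{c}\right)^{I/\gamma}.
\end{equation}
Let also Assumption~\ref{ass:mislead} hold, and let $\gamma\to0$ with everything else fixed. Then $\gamma\ln\sup\mean{\Delta}\to-\Phi$ and, for $\epsilon<\kappa\eta$,
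\begin{equation}\label{eq:exptail}
\ln\sup\pr{\Delta>\epsilon}=-\frac{I}{\gamma}\left(\ln\frac{c}{\gamma\ln(2\eta/\epsilon)}+O(1)\right).
\end{equation}
If the critical link is malicious, then~\eqref{eq:exptail} holds for every $\epsilon\in(0,2\eta)$ with $o(1)$ in place of $O(1)$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\subsection{Optimal Finite-Time Convergence}

A schedule is \emph{adaptive} if each $\lambda_t$ is a measurable function of all trust observations, past and future, on all links. It is still shared by the robots and does not depend on the input. Deterministic schedules are a special case.

\begin{definition}[Settling time]
Given a tolerance $\epsilon$ and a failure probability $\delta$, a schedule \emph{settles by time $T$} if every input satisfies
\[
\mathbb{P}\Big[\sup_{t\ge T}\norm{x_t-x^*\one}>\epsilon\Big]\le\delta.
\]
\end{definition}

Write $\ell_\epsilon\doteq\ln(\eta/\epsilon)$ and $\ell_\delta\doteq\ln(1/\delta)$. Let $\sigma_+$ be the largest eigenvalue of $\W$ in the real interval $(0,1)$, with $\sigma_+\doteq0$ if there is none. Let $\sigma\ge\sigma_+$ be the second largest eigenvalue modulus. We use the convention $1/\ln(1/0)=0$.

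\begin{thm}[Optimal settling time of~\eqref{eq:res}]\label{thm:speed}
Let Assumptions~\ref{ass:prim}--\ref{ass:mislead} hold. There is a constant $C$, depending only on the network and the trust laws, such that the following hold whenever $\ell_\epsilon,\ell_\delta\ge C$.
\begin{enumerate}
\item If an adaptive schedule settles by time $T$, then
\[
T\ge\frac{\ell_\delta}{I}+\frac{\ell_\epsilon}{\ln(1/\sigma_+)}-C\ln\ell_\delta.
\]
\item A deterministic vanishing schedule, built from $N$, $I$, $\epsilon/\eta$, and $\delta$ alone, settles by a time
\[
T\le\frac{\ell_\delta}{I}+\frac{\ell_\epsilon}{\ln(1/\sigma_+)}+C\ln\ell_\epsilon
\]
and gives $\Delta=0$ almost surely for every input.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

The times needed to learn trust and to average therefore add up, and no shared schedule of this kind overlaps them to leading order. Once a tolerance is prescribed, zero final deviation costs no time to leading order. The slow convergence required by Corollary~\ref{cor:exact} can be kept entirely below the tolerance.

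\begin{cor}[Windows and exponential schedules]\label{cor:designs}
Let Assumptions~\ref{ass:prim}--\ref{ass:mislead} hold, fix the network and the trust laws, and let $\ell_\epsilon,\ell_\delta\to\infty$.
\begin{enumerate}
\item The least settling time of a window is $\ell_\delta/I+\ell_\epsilon/\ln(1/\sigma)+O(\ln(\ell_\epsilon\ell_\delta))$.
\item If $\epsilon=\eta\delta$ and $c$ is fixed, then every exponential schedule needs time at least $(1-o(1))\ell_\delta^2/\Li(c)$, however $\gamma$ is tuned.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

Hence fractional values of $\lambda_t$ can improve on the leading coefficients of the best window exactly when $\sigma_+<\sigma$.

\section{Examples}\label{sec:examples}

\subsubsection*{Merging platoons}
The experiment in~\cite{source} has $20$ legitimate vehicles, each with two legitimate and two malicious neighbors, so $D=80$ and $D_\mal=40$. It uses $\eta=40$, $c=0.9$, and $\epsilon=0.1$. Its trust laws give $\mean{\xi_e}=-1/10$ on legitimate links and $-1/14$ on malicious ones. By~\eqref{eq:old}, $u^\mal>3\cdot10^4$, so the earlier probability bound exceeds one for every $\gamma$. Using only $I\ge1/98$, bound~\eqref{eq:expupper} gives $\pr{\Delta>0.1}<10^{-7}$ at $\gamma=0.002$.

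\subsubsection*{Complete networks}
The dependence of~\eqref{eq:conc} on network size cannot be improved in general. Fix $u\in(0,1)$ and one trust law for each type of link. Let the legitimate subgraph be complete, with exactly one malicious link, which is critical. Then $\omega=L^{-2}$ and $\Omega\le1$. For a window of length $s\ge I^{-1}\ln(2L^2)$, we claim that, as $L\to\infty$,
\begin{equation}\label{eq:complete}
(1-o(1))\,I\Big(s+\frac{u}{\omega}\Big)\le-\ln\sup\pr{\Delta>2\eta u}\le(1+o(1))\,I\Big(s+\frac1\omega\ln\frac1{1-u}\Big).
\end{equation}
The ratio of the two sides tends to one when subsequently $u\to0$.

For the left inequality, note that $\pi_{s-1}=0$ and, for fixed $\vartheta$, the numerator in~\eqref{eq:conc} is $O(L^2\e^{-Is})$. Then let $\vartheta\to1$.

For the right inequality, use the last test input. By Lemma~\ref{lem:late}, with probability at least $\frac12$ no legitimate link is misclassified from time $s$ on. The average entry of $(\eta\one-x_t)/(2\eta)$ equals one at time $s$. On this event it is multiplied by $1-\frac1{L(L+1)}$ at each step $t\ge s$ at which the malicious link is trusted, and is otherwise unchanged. Thus $n\doteq\lfloor L(L+1)\ln\frac1{1-u}\rfloor+1$ such steps force $\Delta>2\eta u$. Independence and~\eqref{eq:persist}, applied at time $s+n$, give the claim.

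\subsubsection*{Directed cycles}
On a directed cycle of $L\ge3$ legitimate robots, the eigenvalues of $\W$ are $(1+z)/2$ with $z^L=1$. Hence $\sigma=\cos(\pi/L)$ and $\sigma_+=0$. A window pays $\ell_\epsilon/\ln(1/\sigma)$ for averaging, while this term is absent from the optimum. For $L=3$ one has $(8\W^3+\Id)/9=\one\one^\top/3$. Once the links are correctly classified, the consecutive values $\lambda_t=1,0,0,\frac19$ produce the nominal consensus exactly. This also shows that a lower bound based on the second singular value, as stated in the arXiv version of~\cite[Proposition~2]{lcss}, needs more than double stochasticity.

\section{Current Limitations and Outlook}\label{sec:limits}

The upper bounds on deviation are explicit, but the constants in Theorems~\ref{thm:lower} and~\ref{thm:speed} depend on the network. In particular, the optimal schedule uses a filter that serves all graphs on $N$ robots, whose length may be very large. Theorem~\ref{thm:speed} is thus a statement about small $\epsilon$ and $\delta$ on a fixed network. Its schedule also uses $I$. A lower estimate can replace $I$, at the cost of a proportionally longer first phase.

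The lower bounds concern~\eqref{eq:res} with its given classification rule. They do not cover robot-dependent parameters, schedules that depend on the states, or protocols with auxiliary variables. Independence across links is used in~\eqref{eq:conc} and in the lower bounds, but not in~\eqref{eq:mean} and~\eqref{eq:tail}.

\section{Conclusions}\label{sec:concl}

On a fixed network, the worst-case deviation of~\eqref{eq:res} is governed by the products $\pi_s$ and the trust exponent $I$. On large networks whose links all have small influence, a cautious schedule makes a given deviation exponentially unlikely. The best settling time is, up to doubly logarithmic terms, the sum of a learning time set by $I$ and an averaging time set by $\sigma_+$. A version of this last result that is uniform in the network size remains open.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

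\subsubsection*{Pathwise bounds}
The total variation distance between the uniform laws on finite sets $U$ and $V$ is
\[
1-\frac{|U\cap V|}{\max\{|U|,|V|\}}\le\frac{|U\triangle V|}{|U|}.
\]
Let $U$ and $V$ be the nominal and trusted neighborhoods of robot $i$, both including $i$. Then $|U|=d_i+1$, and $|U\triangle V|$ counts the misclassified links into $i$. The averages over $U$ and $V$ of numbers in $[-\eta,\eta]$ differ by at most $2\eta$ times this distance. Therefore
\[
|q_t|\le2\eta\sum_e\omega_em_e(t),
\]
where $m_e(t)$ is the indicator that $e$ is misclassified at time $t$. Since $a_0=0$, equation~\eqref{eq:limit} with $s=0$ and Lemma~\ref{lem:late} give~\eqref{eq:mean}.

For $s\ge1$, equation~\eqref{eq:rec} gives $|a_s|\le2\eta(1-\lambda_{s-1})$. Thus $\pi_s|a_s|\le2\eta\pi_{s-1}$ for all $s\ge0$, and~\eqref{eq:limit} yields
\begin{equation}\label{eq:path}
\Delta\le2\eta(\pi_{s-1}+Y),\qquad Y\doteq\sum_e\omega_eZ_e,\qquad Z_e\doteq\sum_{t\ge s}m_e(t).
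\end{equation}
If $\tf\le s$, then $Y=0$. This and Lemma~\ref{lem:late} prove~\eqref{eq:tail}.

\subsubsection*{Concentration}
The variables $Z_e$ are independent and do not depend on the input. If $Z_e\ge n\ge1$, then $e$ is misclassified at some time $t\ge s+n-1$, so $\pr{Z_e\ge n}\le\e^{-I(s+n)}$. With $h\doteq\vartheta I$,
\[
\mean{\e^{hZ_e}}-1=(\e^h-1)\sum_{n\ge1}\e^{h(n-1)}\pr{Z_e\ge n}
\le\frac{\e^h-1}{\e^I-\e^h}\,\e^{-Is}\le\frac{\vartheta}{1-\vartheta}\,\e^{-Is}.
\]
The last step uses convexity of the exponential. Convexity also gives $\e^{\rho y}-1\le\rho(\e^y-1)$ for $\rho\in[0,1]$. Taking $\rho=\omega_e/\omega$, we obtain
\[
\mean{\e^{hY/\omega}}\le\prod_e\Big(1+\frac{\omega_e}{\omega}\frac{\vartheta}{1-\vartheta}\e^{-Is}\Big)
\le\exp\Big(\frac{\vartheta}{1-\vartheta}\frac{\Omega}{\omega}\e^{-Is}\Big).
\]
Markov's inequality for the nonnegative variable $\e^{hY/\omega}-1$, together with~\eqref{eq:path}, gives~\eqref{eq:conc}.\qed

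\section{Proof of Lemma~\ref{lem:long}}\label{app:long}

We combine two classical tools, exponential tilting as in~\cite{bahadur} and cyclic shifts as in~\cite{spitzer}. Let $e$ be the critical link, $n\doteq s+1$, and $S\doteq S_e(s)$.

\subsubsection*{Misclassification at time $s$}
The function $\theta\mapsto\mean{\e^{\theta\xi_e}}$ has negative slope at zero and tends to infinity. It therefore attains its minimum $\e^{-I}$ at some $\theta>0$. Under the measure $\mathbb{P}^*$ with density $\e^{\theta S+In}$, the $n$ increments are i.i.d., bounded, centered, and have some variance $\varsigma^2>0$.

By the Berry--Esseen theorem~\cite[Section~XVI.5]{feller}, the distribution function of $S/(\varsigma\sqrt n)$ under $\mathbb{P}^*$ is uniformly within $C_0/\sqrt n$ of the standard normal one, where $C_0$ depends only on the law. The normal density exceeds $\frac15$ on $[0,1]$. Put $K\doteq5\varsigma(2C_0+1)$. For $n\ge(K/\varsigma)^2$ we get $\mathbb{P}^*[0<S\le K]\ge n^{-1/2}$, and hence
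\[
\pr{S>0}\ge\e^{-\theta K}n^{-1/2}\e^{-In}.
\]
For the finitely many smaller $n$, Assumption~\ref{ass:mislead} gives $\pr{S>0}>0$.

\subsubsection*{Misclassification up to time $s$}
If $n$ numbers have a positive sum, some cyclic shift of them has all its partial sums positive. Indeed, it suffices to start just after the last minimum of the partial sums, the empty sum included. All $n$ shifts of the increments have the same law, so
\begin{equation}\label{eq:persist}
\pr{S_e(t)>0\text{ for all }t\le s}\ge\frac{\pr{S>0}}{n}\ge\kappa_2(s+1)^{-3/2}\e^{-Is},
\end{equation}
where $\kappa_2>0$ depends only on the law of $\xi_e$.

\subsubsection*{No other misclassification}
For any link $f$, put $\psi_f\doteq\pr{S_f(t)<0\text{ for all }t\ge0}$. Choose $b>0$ with $\pr{\xi_f\le-b}>0$ and $\theta'>0$ with $\mathbb{E}[\e^{\theta'\xi_f}]\le1$. Conditioning on the first step and applying Ville's inequality gives
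\[
\psi_f\ge\pr{\xi_f\le-b}(1-\e^{-\theta'b})>0.
\]
In particular, $\pr{\tf=0}\ge\prod_f\psi_f>0$.

The first time at which $e$ is correctly classified is a finite stopping time, and $S_e\le0$ at that time. It exceeds $s$ on the event in~\eqref{eq:persist}. By the strong Markov property, $e$ is never misclassified again with conditional probability at least $\psi_e$. Independence of the links gives the claim with $\kappa_0\doteq\kappa_2\prod_f\psi_f$.\qed

\section{Proof of Proposition~\ref{prop:trace}}\label{app:trace}

Let $e=(i,j)$ be the critical link. Let $R$ be the $L\times L$ matrix of weights among legitimate robots when $e$ alone is misclassified. On $A_\tau$, the updates at times $t<t_1$ use $R$, and those at times $t_1\le t<T$ are nominal. Nominal updates preserve $v^\top y$, so Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:amix}
a_T=\sum_{r<t_1}\nu_{r,T}\big(v^\top y_{r,t_1}-x^*\big).
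\end{equation}

\subsubsection*{Malicious critical link}
Here $R$ is $\W$ with row $i$ multiplied by $(d_i+1)/(d_i+2)$. It is irreducible and substochastic with a deficient row, so its spectral radius is less than one. Thus $\varrho_n\doteq v^\top R^n\one$ is nonincreasing and tends to zero, and $\varrho_1=1-v_i/(d_i+2)$.

Under the last test input, $x^*=-\eta$ and $\eta\one-F_t(y)=R(\eta\one-y)$ for $t<t_1$. Hence~\eqref{eq:amix} becomes
\[
a_T=2\eta\sum_{r<t_1}\nu_{r,T}(1-\varrho_{t_1-r}).
\]
All terms are nonnegative. Keeping those with $r\le t_1-n$ gives~\eqref{eq:tracemal}, and the case $n=1$ gives~\eqref{eq:trace}.

\subsubsection*{Legitimate critical link}
Now $R$ is stochastic with positive diagonal, but possibly reducible. We may assume $\pi_{t_1-1,T}>0$. Then~\eqref{eq:amix} reads
\[
a_T=\pi_{t_1-1,T}\;v^\top(P-\Id)x_0,
\]
where $P$ is a convex combination of the powers $R^n$ with $n\ge1$. We bound $v^\top(P-\Id)$ away from zero uniformly over all such $P$.

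By Gershgorin's theorem, $1$ is the only eigenvalue of $R$ on the unit circle. It is semisimple because the powers of $R$ are bounded. With $H\doteq\Id-R$, it follows that $\Gamma\doteq\sum_{k\ge0}\norm{R^kH}<\infty$.

Write $P=P'R$, where $P'$ is a stochastic matrix that commutes with $R$. Then $\norm{P^kH}\le\norm{R^kH}$, and telescoping gives
\[
v^\top H=v^\top(\Id-P)\sum_{k\ge0}P^kH,\qquad\text{so}\qquad
\norm{v^\top H}_1\le\Gamma\,\norm{v^\top(\Id-P)}_1 .
\]
Moreover, $v^\top H=v^\top(\W-R)$. These two matrices differ only in row $i$, by a vector of $1$-norm $2/(d_i+1)$. Hence $\norm{v^\top H}_1=2\omega_e$. Some entry of $v^\top(P-\Id)$, say the $k$th, thus has modulus at least $2\omega_e/(L\Gamma)$. The $k$th test input gives~\eqref{eq:trace}.\qed

\section{Proof of Corollary~\ref{cor:exp}}\label{app:exp}

We compare a sum with a dilogarithm integral, as in~\cite{source}. The function $t\mapsto-\ln(1-c\e^{-\gamma t})$ decreases, and its integral over $[s,\infty)$ is $\Li(\lambda_s)/\gamma$. Therefore
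\begin{equation}\label{eq:li}
(1-\lambda_s)\e^{-\Li(\lambda_s)/\gamma}\le\pi_s\le\e^{-\Li(\lambda_s)/\gamma}.
\end{equation}

\subsubsection*{Mean}
The function $y\mapsto Iy+\Li(c\e^{-y})$ has the increasing derivative $I+\ln(1-c\e^{-y})$. Its minimum on $[0,\infty)$ is $\Phi$, attained at $y_*\doteq\ln(c/c_*)$. By~\eqref{eq:li},
\[
\sum_{t\ge0}\pi_t\e^{-I(t+1)}\le\int_0^\infty\min\{\e^{-\Phi/\gamma},\e^{-It}\}\,\mathrm{d}t=\frac1I\Big(1+\frac\Phi\gamma\Big)\e^{-\Phi/\gamma}.
\]
With~\eqref{eq:mean}, this proves the first bound in~\eqref{eq:expupper}. Conversely, Theorem~\ref{thm:lower} gives $\sup\mean{\Delta}\ge\kappa^2\eta\pi_s(s+1)^{-3/2}\e^{-Is}$. For $s=\lceil y_*/\gamma\rceil$, this is $\e^{-(\Phi+o(1))/\gamma}$ by~\eqref{eq:li}.

\subsubsection*{Tail}
For $u\in(0,1)$, let $s(u)\doteq\min\{s\ge0:\pi_s>u\}$. Since $\Li(z)\ge z$ on $[0,1]$, bound~\eqref{eq:li} gives $\lambda_{s(u)}<\gamma\ln(1/u)$, that is,
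\[
\gamma s(u)>\ln\frac{c}{\gamma\ln(1/u)}.
\]
Applying~\eqref{eq:tail} at $s=s(\epsilon/(2\eta))$ proves the second bound in~\eqref{eq:expupper}.

If $\gamma\to0$ and $s$ varies so that $\lambda_s/\gamma\to b\in(0,\infty)$, then $\pi_s\to\e^{-b}$ by~\eqref{eq:li}. As $\pi_s$ is monotone in $s$, this shows
\begin{equation}\label{eq:su}
\gamma s(u)=\ln\frac{c}{\gamma\ln(1/u)}+o(1).
\end{equation}
For $\epsilon<\kappa\eta$, apply Theorem~\ref{thm:lower} at $s=s(\epsilon/(\kappa\eta))$. Since $\gamma\ln(s+1)\to0$, equation~\eqref{eq:su} gives~\eqref{eq:exptail}.

Finally, let the critical link be malicious and $\epsilon<2\eta$. Fix $n$ so large that $u_n\doteq\epsilon/(2\eta(1-\varrho_n))<1$. Letting $T\to\infty$ in~\eqref{eq:tracemal}, the last test input gives $\Delta>\epsilon$ on $B_{s(u_n)+n}$. Apply Lemma~\ref{lem:long} and~\eqref{eq:su}, and let first $\gamma\to0$ and then $n\to\infty$.\qed

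\section{Proofs of Theorem~\ref{thm:speed} and Corollary~\ref{cor:designs}}\label{app:speed}

Throughout, $\ell_\epsilon$ and $\ell_\delta$ exceed a sufficiently large constant that depends on the network and the trust laws.

\subsubsection*{Lower bound}
Let an adaptive schedule settle by time $T$. Since $L\ge2$, the first test input has $\norm{x_0-x^*\one}\ge\eta/2$, so $T\ge1$. Put $s\doteq\lfloor(\ell_\delta-2\ln\ell_\delta)/I\rfloor$. Lemma~\ref{lem:long} gives
\[
\pr{B_s}\ge\kappa_0\,\delta\,\ell_\delta^2\,(1+\ell_\delta/I)^{-3/2}>(L+1)\delta.
\]
By a union bound, there are $\tau\ge s$ and a realization in $A_\tau$ on which all test inputs satisfy $\norm{x_T-x^*\one}\le\epsilon$. Fix it. The $\lambda_t$ are now numbers, the same for all test inputs. With $t_1\doteq\min\{\tau+1,T\}$, Proposition~\ref{prop:trace} gives
\begin{equation}\label{eq:mu}
\mu\doteq\pi_{t_1-1,T}\le\frac{\epsilon}{\kappa_1\eta}\le\frac12.
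\end{equation}

Let $p(z)\doteq\sum_{r=t_1}^T\nu_{r,T}z^{T-r}$. This polynomial has nonnegative coefficients, degree at most $T-t_1$, and $p(1)=1-\mu$. For $t_1\le r\le T$ we have $y_{r,T}=\W^{T-r}x_0$, so Lemma~\ref{lem:mix} gives
\[
x_T-x^*\one=p(\W)Qx_0+\sum_{r<t_1}\nu_{r,T}(y_{r,T}-x^*\one).
\]
The last sum has norm at most $2\eta\mu$. The first $L$ test inputs therefore show that each column of $p(\W)Q$ has norm at most $\epsilon/\eta+2\mu$. Hence
\begin{equation}\label{eq:poly}
\norm{p(\W)Q}\le C_1\epsilon/\eta,\qquad C_1\doteq L(1+2/\kappa_1).
\end{equation}

If $t_1=T$, the left side equals $(1-\mu)\norm{Q}\ge\frac12$, because $Q$ is a nonzero projection. This contradicts~\eqref{eq:poly}. Thus $T>t_1=\tau+1>s$, which proves the claim if $\sigma_+=0$.

If $\sigma_+>0$, an eigenvector of $\W$ for $\sigma_+$ is fixed by $Q$, so $p(\sigma_+)$ is an eigenvalue of $p(\W)Q$. Nonnegativity of the coefficients gives
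\[
\tfrac12\sigma_+^{T-t_1}\le p(\sigma_+)\le C_1\epsilon/\eta.
\]
Therefore $T\ge s+(\ell_\epsilon-\ln(2C_1))/\ln(1/\sigma_+)$, as required.

\subsubsection*{Construction of the schedule}
For $z\in\mathbb{C}\setminus(0,\infty)$, there is $k\ge1$ with $\operatorname{Re}z^k\le0$. Take $k=1$ if $z=0$, and $k=\lceil\pi/(2|\arg z|)\rceil$ otherwise, with $|\arg z|\in(0,\pi]$. The polynomial
\[
X^{2k}-2\operatorname{Re}(z^k)X^k+|z|^{2k}
\]
has nonnegative coefficients and vanishes at $z$. There are finitely many nominal matrices of size at most $N$. Multiply the $N$th powers of these polynomials over all their eigenvalues outside $(0,\infty)$, and normalize. This gives a polynomial $g(X)=\sum_{k=0}^ng_kX^k$ that depends only on $N$, with $g_k\ge0$, $g_n>0$, and $g(1)=1$.

Put $G_k\doteq g_{n-k}+\dots+g_n$ and $s\doteq\lceil(\ell_\delta+2\ln N)/I\rceil$, and define
\begin{equation}
\lambda_t\doteq\begin{cases}
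1,&t<s,\\
g_{n-k}/G_k,&t=s+k-1,\ 1\le k\le n,\\
(\epsilon/\eta)^2/(t+1),&t\ge s+n.
\end{cases}
\end{equation}
This schedule vanishes and is not summable, so $\Delta=0$ almost surely by Corollary~\ref{cor:exact}.

\subsubsection*{Upper bound}
Since $D\le N^2$, Lemma~\ref{lem:late} gives $\tf\le s$ with probability at least $1-\delta$. On this event, $x_s=x_0$ and
\[
G_kx_{s+k}=g_{n-k}x_0+\W\,G_{k-1}x_{s+k-1},\qquad 1\le k\le n.
\]
This is Horner's rule, so $x_{s+n}=g(\W)x_0$. Afterwards,
\[
x_{t+1}-x^*\one=\lambda_tQx_0+(1-\lambda_t)\W(x_t-x^*\one).
\]
Hence, for all $k\ge0$,
\begin{equation}\label{eq:final}
\norm{x_{s+n+k}-x^*\one}\le\eta\norm{\W^kg(\W)Q}+\frac{\epsilon^2}{\eta}\sum_{j\ge0}\norm{\W^jQ}.
\end{equation}
The last term is at most $\epsilon/2$ for large $\ell_\epsilon$.

The matrix $g(\W)Q$ annihilates every generalized eigenspace of $\W$ whose eigenvalue is not in $(0,1)$. If $\sigma_+=0$, it is zero, and the schedule settles by time $s+n$. Otherwise the Jordan form gives $\norm{\W^kg(\W)Q}\le C_2(k+1)^L\sigma_+^k$, with $C_2$ depending only on the network. The first term in~\eqref{eq:final} is then at most $\epsilon/2$ for all
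\[
k\ge\frac{\ell_\epsilon+(L+1)\ln\ell_\epsilon}{\ln(1/\sigma_+)}.
\]
As $n$ depends only on $N$, this proves Theorem~\ref{thm:speed}.

\subsubsection*{Windows}
For a window, the vector $(\nu_{r,T})_r$ is a point mass. In the lower bound we then have $\mu=0$, and $p$ is a monomial of degree at most $T-t_1$. So~\eqref{eq:poly} gives $\sigma^{T-t_1}\le C_1\epsilon/\eta$, and the lower bound holds with $\sigma$ in place of $\sigma_+$.

For the upper bound, take the window of length $s=\lceil(\ell_\delta+2\ln N)/I\rceil$. On the event $\tf\le s$, we have $\norm{x_{s+k}-x^*\one}\le\eta\norm{\W^kQ}$. The last norm is $O((k+1)^L\sigma^k)$ if $\sigma>0$, and is zero for $k\ge L$ if $\sigma=0$.

\subsubsection*{Exponential schedules}
Let $\epsilon=\eta\delta$, and let $\lambda_t=c\e^{-\gamma t}$ settle by time $T$. By~\eqref{eq:li} and~\eqref{eq:mu},
\[
(1-c)\e^{-\Li(c)/\gamma}\le\pi_0\le\mu\le\delta/\kappa_1,
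\]
so $1/\gamma\ge(\ell_\delta-O(1))/\Li(c)$. Since $\pr{\tf=0}>\delta$, there is a realization with $\tf=0$ on which the first test input is within tolerance at times $T$ and $T+1$. Then~\eqref{eq:lam} gives $c\e^{-\gamma T}\le4\delta$, that is, $\gamma T\ge\ell_\delta-O(1)$. Multiplying the two inequalities completes the proof of Corollary~\ref{cor:designs}.\qed

\begin{thebibliography}{99}
\bibitem{source} L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Confidence boosts trust-based resilience in cooperative multi-robot systems,'' arXiv:2506.08807, 2025.
\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.
\bibitem{yemini22} M.~Yemini, A.~Nedi\'c, A.~J. Goldsmith, and S.~Gil, ``Characterizing trust and resilience in distributed consensus for cyberphysical systems,'' \emph{IEEE Trans. Robot.}, vol.~38, no.~1, pp.~71--91, 2022.
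\bibitem{akgun25} O.~E. Akg\"un, S.~Ayd{\i}n, S.~Gil, and A.~Nedi\'c, ``Multi-agent trustworthy consensus under random dynamic attacks,'' arXiv:2504.07189, 2025.
\bibitem{fj} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, pp.~193--206, 1990.
\bibitem{acc} L.~Ballotta and M.~Yemini, ``The role of confidence for trust-based resilient consensus,'' in \emph{Proc. American Control Conf.}, 2024, pp.~2822--2829.
\bibitem{yemini25} M.~Yemini, A.~Nedi\'c, A.~J. Goldsmith, and S.~Gil, ``Resilient distributed optimization for multi-agent cyberphysical systems,'' arXiv:2212.02459, 2022.
\bibitem{fjdgd} O.~E. Akg\"un \emph{et al.}, ``Friedkin--Johnsen model is distributed gradient descent,'' \emph{IEEE Control Syst. Lett.}, 2025.
\bibitem{hadj} C.~N. Hadjicostis and A.~D. Dom\'inguez-Garc\'ia, ``Trustworthy distributed average consensus based on locally assessed trust evaluations,'' arXiv:2309.00920, 2023.
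\bibitem{rp3} A.~K. Day{\i}, O.~E. Akg\"un, S.~Gil, M.~Yemini, and A.~Nedi\'c, ``Fast distributed optimization over directed graphs under malicious attacks using trust,'' arXiv:2407.06541, 2024.
\bibitem{lcss} L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini, ``Friedkin--Johnsen model with diminishing competition,'' arXiv:2409.12601, 2024.
\bibitem{parasnis} R.~Parasnis, A.~Verma, M.~Franceschetti, and B.~Touri, ``A random adaptation perspective on distributed averaging,'' arXiv:2206.12709, 2022.
\bibitem{filter} E.~Kokiopoulou and P.~Frossard, ``Polynomial filtering for fast convergence in distributed consensus,'' arXiv:0802.3992, 2008.
\bibitem{motzkin} T.~S. Motzkin and E.~G. Straus, ``Divisors of polynomials and power series with positive coefficients,'' \emph{Pacific J. Math.}, vol.~29, no.~3, 1969.
\bibitem{kepka} T.~Kepka and M.~Korbel\'a\v{r}, ``The lowest-degree polynomials with non-negative coefficients,'' arXiv:1210.6868, 2012.
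\bibitem{bahadur} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, pp.~1015--1027, 1960.
\bibitem{spitzer} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, pp.~323--339, 1956.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.
\end{thebibliography}

\end{document}
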